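# Revealed Preference without the Logit: Learning Personalized Random Utility Models from Assortment Choices

Claude

*Autonomous unpublished manuscript*

We study a firm that serves $m$ types of customers from a catalog of $n$ items. For each arrival it sees the customer's type, a random assortment of $K$ items, and the one item she picks, if any. Kallus and Udell showed that a number of observations nearly linear in $m+n$ suffices when the types follow multinomial logit models with a bounded, low-rank parameter matrix.

We show that the logit assumption can be dropped. Let each type follow an *arbitrary* random utility model, and suppose that the types' choice probabilities have rank $r$, exactly or approximately. For $K\ge3$ and a catalog large compared with $K$, a polynomial-time algorithm predicts choices to average total variation error $\varepsilon$ from $(nK+(m+n)\log 2m)\cdot\mathrm{poly}(r,\log K,1/\varepsilon)$ observations. We also prove two lower bounds against low-degree tests. They need order $nK$ observations even for one type. With pairwise comparisons ($K=2$) they need about $n\sqrt m$, even at rank two.

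## 1. INTRODUCTION

A retailer that tailors assortments to its customers needs to know how each customer's demand moves among items when the assortment changes. Its evidence is usually a transaction log, in which each customer makes a few choices from a tiny part of the catalog. Learning is possible only if observations are pooled across customers and across assortments.

Kallus and Udell [2016] pool in both directions. A low-rank assumption links the customers. The multinomial logit (MNL) model links the assortments, by forcing the demand for a missing item to spread proportionally over the others. The second assumption is restrictive: it cannot express that two items are close substitutes. In a sequel, Kallus and Udell [2020] name large-scale personalization under richer choice models as an important open challenge.

The natural class to aim for is that of all random utility models (RUMs), which assume only that a customer picks her favorite alternative under a random preference order. It contains the nested logit, the probit, the Markov chain model and every mixed logit. The obstacle is computational. The choice probabilities now form a tensor with one index for the type and $K$ indices for the items. Efficient completion of general low-rank tensors is believed to need about the square root of the number of entries [Barak and Moitra 2016], far more than $m+n$.

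In this paper we show that utility maximization alone removes this obstacle, provided assortments contain at least three items. Given the customer's order and her choice, the rejected items are nearly independent and identically distributed. As soon as there are two rejected items, their joint law is essentially a positive semidefinite kernel. Substitution patterns of different customers therefore cannot cancel when their data are pooled. This lets us learn features of assortments from anonymous data, and then personalize with one low-rank matrix estimate.

### 1.1. Related Work

*Choice Modelling.* Sample bounds for low-rank MNL models were proved by Kallus and Udell [2016; 2020] and Negahban et al. [2018]. They estimate parameters and degrade exponentially in the size of the utilities. For latent mixtures of MNLs, there are algorithms for two components [Chierichetti et al. 2018; Tang 2020] and for incoherent components [Oh and Shah 2014].

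General RUMs are fitted in practice by large-scale optimization [Farias et al. 2013; van Ryzin and Vulcano 2015]. The choices of one RUM on $K$-sets can be approximately stored in $\tilde O(nK/\varepsilon^2)$ bits [Chierichetti et al. 2021], so exhaustive search needs few samples. The closest efficient algorithms concern a single type. Chierichetti et al. [2023] fit a RUM to constant accuracy in time $n^{O(K)}$, given the choice distributions of all $K$-sets. The coverage-function learner of Feldman and Kothari [2014] applies to each function $S\mapsto1-P(j\mid S\cup\{j\})$, and on random $K$-sets it takes time $n^{O(\log(1/\varepsilon))}$ for additive error $\varepsilon$. We know of no published polynomial-time algorithm with sample size linear in $n$, even for one type and $K=3$. For the probit model, Cherapanamjeri et al. [2025] show that triples identify correlations that pairs do not. Our separation between pairs and triples is computational instead.

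*Mixtures and Matrix Estimation.* Using second moments to reduce the dimension of a mixture of product distributions follows Rabani et al. [2014] and Li et al. [2015]. Compressing a moment tensor one factor at a time follows Liu and Li [2022] and Diakonikolas and Kane [2024], and resembles the tensor-train decomposition [Oseledets 2011]. We use Grothendieck's inequality as Guédon and Vershynin [2016] do for sparse graphs, and a weighted singular value decomposition as in Jain and Orlitsky [2020]. Our lower bounds use the low-degree method [Hopkins and Steurer 2017; Kunisky et al. 2019; Brennan et al. 2021]. The two constructions are choice versions of noisy 3-XOR and planted coloring.

### 1.2. Contributions

— Theorem 3.1 learns personalized, unrestricted RUMs in polynomial time from a number of choices nearly linear in $m+nK$.

— Corollary 5.1 covers utility matrices of any fixed rank, with no bound on their entries and any noise law.

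— Theorem 6.1 shows, for low-degree tests, that neither the condition $K\ge3$ nor the factor $K$ can be removed.

## 2. PROBLEM STATEMENT AND ALGORITHM

The items are $[n]=\{1,\dots,n\}$, and $0$ denotes no purchase. Each type $i\in[m]$ has an arbitrary distribution over strict orders $\pi$ of $\{0,\dots,n\}$. Let $P_i(j\mid S)$ be the probability that $j$ is the best element of $S\cup\{0\}$. Forced choice is the case in which $0$ is always last.

We see $T$ independent triples $(i_t,S_t,j_t)$. The type $i_t$ is uniform, $S_t$ is an independent uniform $K$-subset of $[n]$, and $j_t\sim P_{i_t}(\cdot\mid S_t)$. The error of a predictor $\hat P$ is
$$\operatorname{err}(\hat P)=\mathbb E\,d_{\rm TV}\big(\hat P_i(\cdot\mid S),\,P_i(\cdot\mid S)\big),$$
averaged over a fresh pair $(i,S)$ and the predictor's own randomness.

View a family of choice probabilities as a matrix with rows $i$ and columns $(j,S)$, $|S|=K$. Define
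$$\alpha_r=\min\{\operatorname{err}(P^\circ): P^\circ\text{ is a family of choice probabilities of rank at most }r\}.$$

*Discussion.* If every type is a mixture of the same $r$ RUMs, then $\alpha_r=0$. Each of those RUMs may involve any number of orders, and they need not be separated or identifiable. Anonymous data correspond to $m=r=1$, where no assumption remains beyond utility maximization. For prices in $[0,1]$, the error bounds the average error in predicted revenue.

*Notation.* For functions on a power of $[n]$, the inner product, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ refer to the uniform probability measure. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm of an operator, which is the $L^2$ norm of its kernel. We write $|\cdot|$ for the Euclidean norm of the entries of a vector or matrix. The letter $C$ denotes absolute constants.

*Algorithm.* Given $r$ and $\varepsilon\le1/2$, and a large absolute constant $C_0$, set
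$$\Lambda=\frac{r\log K}{\varepsilon},\quad \delta=\Lambda^{-C_0},\quad L=\Big\lceil\frac{400}{\varepsilon^2}\Big\rceil,\quad s=\Big\lceil\frac KL\Big\rceil,\quad b=\Big\lfloor\frac Ks\Big\rfloor-1,\quad k=bs.$$
We regard $x\in[n]^k$ as $b$ blocks of length $s$. For $K\ge3$,
$$2\le b\le L,\qquad K-k\ge K/L,\qquad K-1-k\le2(s-1)\le2K/L.\tag{1}$$
Split the data into $L$ batches of size $B=\lfloor T/L\rfloor$. For an orthonormal family of functions $y=(y_1,\dots,y_N)$, define the clipped family $\bar y=y\,\mathbb 1\{|y|^2\le N/\delta^2\}$. By Markov's inequality, clipping affects a set of measure at most $\delta^2$.

**Step 0: records.** Given $S$, draw a uniform tuple in $[n]^K$ and map its distinct values into $S$ by a uniformly random injection. Call the result $X(S)$. If $j_t$ occurs in $X(S_t)$, delete a uniformly chosen occurrence and let $x_t$ be the first $k$ remaining entries. The *record* of observation $t$ is then $(i_t,j_t,x_t)$. Otherwise the record is void.

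**Step 1: item features.** Let $\hat p_l$ be the frequency with which $l$ is chosen in the first batch. Put $w_l=\min\{\hat p_l,K/n\}+1/n$, so that $\sum_lw_l\le2$. From a second batch, form the matrix $Y$ with zero diagonal and
$$Y_{ll'}=\frac{n(n-1)}{K(K-1)B}\,\#\{t: l,l'\in S_t,\ j_t\in\{l,l'\}\}.$$
Partition the items into the $O(\log K)$ groups $I=\{l:\lambda\le nw_l<2\lambda\}$, for $\lambda=1,2,4,\dots$.

If a group has at most $K/\delta$ items, let $W_I=\mathbb R^I$. Otherwise, let $H$ be the centering projection on $\mathbb R^I$ and $Y_I$ the principal submatrix of $Y$. Let $\hat M_I$ be the Euclidean projection of $-HY_IH$ onto the convex set
$$\{HZH:\ Z\succeq0,\ Z_{ll}\le8\lambda/K\text{ for all }l\}.$$
Let $W_I$ be spanned by the indicator of $I$ and the top $\lceil K/\delta\rceil$ eigenvectors of $\hat M_I$. Put $W=\bigoplus_IW_I$. This space contains the constants.

**Step 2: assortment features.** Let $V_0=\{x\mapsto\sum_{q=1}^sf(x_q):f\in W\}$, a space of functions of one block. For $h=1,\dots,\bar h:=\lfloor b/2\rfloor$, take a fresh batch and do the following for every item $j$.

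Let $U_{j,1}=V_0$, and $U_{j,h}=V_{j,h-1}\otimes V_{j,1}$ for $h\ge2$. Let $y$ be an orthonormal basis of $U_{j,h}$. Let $\hat G_j$ be the symmetric part of
$$\frac1B\sum_{\text{records }(\cdot,j,x)}\bar y(x')\,\bar y(x'')^\top,$$
where $x'$ is the first $h$ blocks of $x$ and $x''$ the next $h$. Let $V_{j,h}\subseteq U_{j,h}$ be spanned by the top $\lceil1/\delta\rceil$ eigenvectors of $\hat G_j$, or by all of them if there are fewer.

Finally put $F_j=V_{j,\bar h}\otimes V_{j,\bar h}$, with one more factor $V_{j,1}$ if $b$ is odd. Let $\phi_j$ be the product basis of $F_j$.

**Step 3: personalization.** From a last batch, form the matrix $\tilde A$ with one row per type and one block of columns per item:
$$\tilde A_{ij}=\frac1B\sqrt{\frac m{w_j}}\sum_{\text{records }(i,j,x)}\bar\phi_j(x).$$
Let $\hat A$ be its best rank-$r$ approximation, and put $\hat g_{ij}(x)=\sqrt{mw_j}\,\hat A_{ij}\cdot\phi_j(x)$.

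**Prediction.** Given $(i,S)$, draw $X=X(S)$. Let $X^{-q}$ be the first $k$ entries left after deleting entry $q$. Give $j\in S$ the score $\frac nK\sum_{q:X_q=j}\hat g_{ij}(X^{-q})$, and give $0$ the score that makes the total one. Output a probability vector on $S\cup\{0\}$ nearest to the scores in $\ell_1$.

The bases in Step 2 are evaluated recursively and never tabulated. Training and prediction therefore take time polynomial in $m$, $n$ and $T$. As usual, we treat convex projections and eigendecompositions as exact.

## 3. MAIN RESULT

The following quantities govern our bound.

— *Numbers of types and items.* They enter additively, up to a logarithm.

— *Size of assortments.* Up to logarithms, $K$ multiplies only the number of items.

— *Rank and accuracy.* They enter polynomially.

— *Distance from low rank.* The quantity $\alpha_r$ adds a second error term.

Nothing about the individual RUMs appears.

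THEOREM 3.1. *There is an absolute constant $C$ such that the following holds. Let $K\ge3$, $r\ge1$, $0<\varepsilon\le1/2$ and $\Lambda=r\log K/\varepsilon$. Suppose that*
$$n\ge\Lambda^CK\qquad\text{and}\qquad T\ge\Lambda^C\big(nK+(m+n)\log2m\big).$$
*Then, for all random utility models $P_1,\dots,P_m$, the polynomial-time algorithm of Sec. 2 satisfies*
$$\mathbb E\operatorname{err}(\hat P)\le\varepsilon+C\varepsilon^{-3}(K\alpha_r)^{1/4}.$$

In particular, on a large catalog every RUM is learned from $nK\cdot\mathrm{poly}(\log K,1/\varepsilon)$ anonymous choices.

## 4. PROOF OF MAIN RESULT

Taking $C$ large relative to $C_0$, we may assume
$$\delta\le\min\{\tfrac12,\tfrac1{\log K}\},\qquad K/n\le\delta^2,\qquad B\ge\delta^{-10}\big(nK+(m+n)\log2m\big).\tag{2}$$

Let $\rho_\pi(l)\in[n]$ be the position of item $l$ among the items in the order $\pi$, with $1$ the best. Assign to $l$ the interval $J_\pi(l)=\big(1-\frac{\rho_\pi(l)}n,\,1-\frac{\rho_\pi(l)-1}n\big]$. For $\theta=(\pi,\tau)$ with $0<\tau\le1$, define
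$$a_\theta(l)=\frac n\tau\operatorname{length}\big(J_\pi(l)\cap[0,\tau]\big).$$
This function has mean $1$ and values in $[0,1/\tau]$, so $\|a_\theta\|^2\le1/\tau$.

Let $\pi$ be the order of a type-$i$ customer. Let $\tau$ be independent of $\pi$, with $\tau^K$ uniform on $[0,1]$. Let $\mu_{ij}$ be the law of $\theta$ restricted to the event $\{\tau\in J_\pi(j),\ j\succ_\pi0\}$, without normalization. Define
$$g_{ij}=\int a_\theta^{\otimes k}\,d\mu_{ij},\qquad G^h_{ij}=\int a_\theta^{\otimes hs}\otimes a_\theta^{\otimes hs}\,d\mu_{ij},\qquad\Gamma_{ij}=\int\tau^{-k}\,d\mu_{ij}.$$
We regard $G^h_{ij}$ as a positive semidefinite operator on functions of $h$ blocks. The density of the records is
$$g'_{ij}(x)=n^k\,\mathbb P\big(\text{record}=(i,j,x)\mid i_t=i\big).$$
Omitting the index $i$ means averaging over it. We write $\overline\sum$ for $\frac1m\sum_i\sum_j$.

The next five lemmas are proved in Sec. 8. The first reduces the problem to estimating $g_{ij}$.

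LEMMA 4.1. *We have $0\le g'_{ij}\le g_{ij}\le\Gamma_{ij}$, $\ \overline\sum\Gamma_{ij}\le L$, and $\overline\sum\|g_{ij}-g'_{ij}\|\le\delta\sqrt L$. There are functions $g^\circ_{ij}$ such that the $m$ rows $(g^\circ_{ij})_j$ span at most $r$ dimensions and $\overline\sum\|g'_{ij}-g^\circ_{ij}\|^2\le2K\alpha_r/n$. Moreover,*
$$\operatorname{err}(\hat P)\le\delta^2+8/L+2\,\overline{\textstyle\sum}\|\hat g_{ij}-g_{ij}\|.$$

The second is the key step. Directions that carry little weight in the pooled kernel matter little to the individual types.

LEMMA 4.2. *Let $h\le b/2$. For each $j$, let $Q_j$ be an orthogonal projection on functions of $h$ of the blocks, and $R_j$ an orthogonal projection on functions of the others. Then*
$$\overline{\textstyle\sum}\|(Q_j\otimes R_j)g_{ij}\|\le\sqrt L\,\Big(\sqrt r\sum_j\|Q_jG^h_jQ_j\|_F+\delta\sqrt L+\sqrt{2K\alpha_r}\Big)^{1/2}.$$

The remaining lemmas control Steps 1, 2 and 3.

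LEMMA 4.3. *Let $Q$ be the projection onto $W^\perp$. Then*
$$\mathbb E\sum_j\Big\|K\int Qa_\theta\otimes Qa_\theta\,d\mu_j\Big\|_F\le C\delta^{1/30}\log K.$$

LEMMA 4.4. *Let $h\le\bar h$, and let $Q_j$ be the projection onto $U_{j,h}\cap V_{j,h}^\perp$. Then $\mathbb E\sum_j\|Q_jG_j^hQ_j\|_F\le CL\sqrt\delta$.*

LEMMA 4.5. *Let $\Pi_j$ be the projection onto $F_j$. Then*
$$\mathbb E\,\overline{\textstyle\sum}\|\hat g_{ij}-\Pi_jg_{ij}\|\le C\big(\delta L+\delta\sqrt r+\sqrt{K\alpha_r}\big).$$

PROOF (THEOREM 3.1). By Lemmas 4.1 and 4.5, it remains to bound the distance from $g_{ij}$ to $F_j$.

Let $V$ be defined like $V_0$, but with $f$ unrestricted. The projection of $a_\theta^{\otimes s}$ onto $V$ is $1+\sum_q(a_\theta-1)(x_q)$. Put $v=\|a_\theta-1\|^2\le1/\tau-1$. Then
$$\operatorname{dist}(a_\theta^{\otimes k},V^{\otimes b})^2=(1+v)^k\Big[1-\Big(\frac{1+sv}{(1+v)^s}\Big)^b\Big].$$
The fraction is the probability that a binomial variable with $s$ trials and success probability $v/(1+v)\le1-\tau$ is at most one. It is therefore at least $1-\binom s2(1-\tau)^2$. Writing $u=\tau^K$ and using (1),
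$$\operatorname{dist}(a_\theta^{\otimes k},V^{\otimes b})^2\le\frac bu\binom s2(1-\tau)^2\le\frac{K^2(1-\tau)^2}{2Lu}\le\frac{\log^2u}{2Lu}.$$
Since $\int_0^1u^{-1/2}\log(1/u)\,du=4$, we get
$$\overline{\textstyle\sum}\operatorname{dist}(g_{ij},V^{\otimes b})\le3/\sqrt L.\tag{3}$$

Next pass from $V^{\otimes b}$ to $F_j$ through nested subspaces:

1. Replace each factor $V$ by $V_0$, one at a time.
2. Replace each factor $V_0$ by $V_{j,1}$, one at a time.
3. In each of the first two runs of $\bar h$ blocks, replace $V_{j,h-1}\otimes V_{j,1}$ by $V_{j,h}$ for $h=2,\dots,\bar h$.

There are at most $3L$ replacements. For each, the difference of the two projections has the form $Q_j\otimes R_j$ of Lemma 4.2.

For a replacement of the first kind, $Q_ja_\theta^{\otimes s}=\sum_q(Qa_\theta)(x_q)$. Hence $\|Q_jG_j^1Q_j\|_F=\|s\int Qa_\theta\otimes Qa_\theta\,d\mu_j\|_F$, and Lemma 4.3 applies because $s\le K$. Lemma 4.4 applies to the other two kinds. By (3), the triangle inequality and Jensen's inequality,
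$$\mathbb E\,\overline{\textstyle\sum}\|g_{ij}-\Pi_jg_{ij}\|\le\frac3{\sqrt L}+3L^{3/2}\Big(CL\sqrt r\,\delta^{1/30}\log K+\sqrt{2K\alpha_r}\Big)^{1/2}.$$

We may assume $K\alpha_r\le1$, since otherwise the theorem is trivial. Combining the bounds,
$$\mathbb E\operatorname{err}(\hat P)\le\frac8L+\frac6{\sqrt L}+CL^2\sqrt{r\log K}\,\delta^{1/60}+CL^{3/2}(K\alpha_r)^{1/4}.$$
The first two terms total at most $\varepsilon/2$. Since $\Lambda\ge2$, the third is at most $\varepsilon/2$ when $C_0$ is large enough. Finally, $L^{3/2}\le C\varepsilon^{-3}$. $\square$

## 5. LOW-RANK UTILITIES OF ANY MAGNITUDE

Kallus and Udell place the rank condition on utilities, whereas we place it on choice probabilities. The term $\alpha_r$ connects the two.

Suppose type $i$ values item $j$ at $\Theta_{ij}+\zeta_j$ and values no purchase at $\zeta_0\in[-\infty,\infty)$. The vector $\zeta$ has an arbitrary unknown law common to all types, and ties are broken by index.

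COROLLARY 5.1. *Suppose $\operatorname{rank}\Theta\le r_0$ with $r_0\ge1$, $K\ge3$, $\varepsilon\le1/2$ and $n\ge(K/\varepsilon)^{Cr_0}$. Then $(K/\varepsilon)^{Cr_0}(m+n)\log2m$ observations suffice for $\mathbb E\operatorname{err}(\hat P)\le\varepsilon$.*

PROOF. We use Dudley's packing argument. Let the distance between two types be the probability that they choose differently on the same random $(S,\zeta)$. Take a maximal set of $N$ types at pairwise distances greater than $\gamma$. Replacing every type by its nearest member of this set shows that $\alpha_N\le\gamma$.

By a union bound, some $q=\lceil2\log N/\gamma\rceil$ pairs $(S,\zeta)$ distinguish all $N$ types. Write $\Theta_{ij}=u_i\cdot v_j$ with $u_i\in\mathbb R^{r_0}$. A type's choices on these pairs are determined by the signs of at most $qK^2$ affine functions of $u_i$. If $\log N\ge r_0$, counting the faces of a hyperplane arrangement gives $N\le(CqK^2/r_0)^{r_0}$. Thus $N^{1/r_0}\le C(K^2/\gamma)\log N^{1/r_0}$. In every case $N\le(CK^2/\gamma)^{2r_0}$.

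Now apply Theorem 3.1 with accuracy $\varepsilon/2$, with $\gamma=\varepsilon^{16}/(CK)$, and with $r$ equal to this bound on $N$, rounded up. $\square$

For bounded logits, the bound of Kallus and Udell has much better dependence on the rank. The corollary needs neither bounded entries nor Gumbel noise, and it includes noiseless choice.

## 6. LOWER BOUNDS

Let $\mathbb Q$ be the law of the data when every customer chooses uniformly from $S_t$. Let $\mathbb P$ be the law when the models are first drawn from a prior. If those models are far from uniform choice, an accurate learner distinguishes $\mathbb P$ from $\mathbb Q$ on held-out data.

A statistic has *degree $D$* if it is a sum of functions that each depend on at most $D$ observations. Let $\mathrm{Adv}_D$ be the supremum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$ over such statistics. Bounded advantage at superlogarithmic degree is standard evidence that no polynomial-time test distinguishes reliably. It is not a proof of hardness for all algorithms.

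THEOREM 6.1.

*(a) Let $K=2$. There is a prior on families of RUMs with $\alpha_2=0$, on which uniform choice has expected error $1/9$, such that $\mathrm{Adv}_D\le2$ whenever $T\le n\sqrt{m/D}/C$.*

*(b) Fix $K\ge3$ and let $m=1$. There is a prior on RUMs, on which uniform choice has expected error at least $1/22$, such that $\mathrm{Adv}_D$ stays bounded as $n\to\infty$ whenever $T\le nK/64$ and $D=o(n)$.*

Both priors are supported on $\exp(O(m+n\log K))$ models. Exhaustive search therefore learns them from $O((m+n\log K)/\varepsilon^2)$ observations [Devroye and Lugosi 2001], so the barriers are computational. For $m=n$ and fixed rank and accuracy, triples need $O(n\log n)$ observations, while the barrier for pairs is $n^{3/2}$.

PROOF. Both constructions rank $0$ last. Let $1+\psi$ be the likelihood ratio of one observation against uniform choice. Let $\Phi=\mathbb E_{\mathbb Q}[\psi\psi']$, for two independent draws from the prior. The orthogonal expansion of $\prod_t(1+\psi(i_t,S_t,j_t))$ gives
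$$\mathrm{Adv}_D^2=\sum_{d\le D}\binom Td\,\mathbb E\,\Phi^d.\tag{4}$$

*(a)* Give the items independent uniform colors $\sigma_l\in\mathbb Z_3$, and the types independent uniform signs $\xi_i$. A customer draws $c\in\mathbb Z_3$ uniformly and ranks the colors $c\succ c+\xi_i\succ c+2\xi_i$. She orders items of the same color at random. There are only two distinct RUMs, so $\alpha_2=0$.

When $j$ is chosen over $l$, we have $\psi=\xi_i\chi(\sigma_l-\sigma_j)/3$, where $\chi(0)=0$ and $\chi(\pm1)=\pm1$. The expected error of uniform choice is thus $\frac23\cdot\frac16=\frac19$.

Let $\omega$ be the cube root of unity with positive imaginary part, so that $\chi(x)=\frac2{\sqrt3}\operatorname{Im}\omega^x$. With $Z_\pm=\sum_l\omega^{\sigma_l\pm\sigma'_l}$,
$$\Phi=\frac2{27}\cdot\frac{\sum_i\xi_i\xi_i'}m\cdot\frac{|Z_-|^2-|Z_+|^2}{n(n-1)}.$$
The two random factors are independent, and each sum has independent, bounded, centered terms. Hence $\mathbb E|\Phi|^d\le(Cd/m)^{d/2}(Cd/n)^d$. Since $\binom Td\le(eT/d)^d$, the $d$th term of (4) is at most $\big(CT\sqrt D/(n\sqrt m)\big)^d$. This proves (a).

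*(b)* Give the items independent uniform colors $\sigma_l\in[K]$. A customer draws a uniform color and ranks its items above all others, ordering both parts at random. Suppose $S$ contains $N$ colors, and $c_j$ items of the color of $j$. Then
$$\psi=1/c_j-N/K\in[-1,1].$$
For two distinct random members $j,j'$ of $S$,
$$2\,\mathbb E|\psi|\ge\mathbb E|1/c_j-1/c_{j'}|\ge\mathbb P(c_j=1,\ c_{j'}\ge2)\ge\frac1{2e}.$$
The expected error of uniform choice is $\frac12\mathbb E|\psi|\ge1/(8e)>1/22$.

View $\psi$ as a function of the colors $x\in[K]^K$, with the chosen item first. Let $1+Z$ be the density of the empirical law of $(\sigma_l,\sigma'_l)$ against the uniform measure on $[K]^2$, and take norms in that measure. Sampling items with replacement changes $\Phi$ by at most $K^2/n$, and turns it into
$$\sum_{A\subseteq[K]}\mathbb E\Big[\psi(x)\psi(x')\prod_{q\in A}Z(x_q,x'_q)\Big],$$
where $x,x'$ are independent and uniform.

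The function $\psi$ has mean zero and is invariant under permutations of the colors. So the terms with $|A|\le1$ vanish. For $A=\{q,q'\}$, the same symmetry gives
$$\mathbb E[\psi\mid x_q,x_{q'}]=\beta_A\big(K\mathbb 1\{x_q=x_{q'}\}-1\big)$$
for some number $\beta_A$. These functions are orthogonal, so $(K-1)\sum_A\beta_A^2\le1$. The kernel $K\mathbb 1\{x_q=x_{q'}\}-1$ is that of an orthogonal projection, so the term for $A$ lies in $[0,\beta_A^2\|Z\|^2]$. Each remaining term is at most $\|Z\|^{|A|}$ in absolute value. Therefore
$$|\Phi|\le2\|Z\|^2/K+K^2/n\qquad\text{when }\|Z\|\le z:=2^{-K}/(2K).$$

For a unit function $f$, the inner product $\langle f,Z\rangle$ is an average of $n$ independent centered variables, of variance at most $1$ and size at most $2K$. Bernstein's inequality and a $1/2$-net give
$$\mathbb P(\|Z\|\ge y)\le5^{K^2}e^{-ny^2/16}\qquad(0\le y\le z).$$
The event $\|Z\|\le z$ contributes to (4) at most $\mathbb E[e^{n\|Z\|^2/32+K^3};\|Z\|\le z]$, which is bounded in $n$. Its complement has exponentially small probability. There $|\Phi|\le1$ and $\sum_{d\le D}\binom Td=e^{o(n)}$, so its contribution tends to zero. $\square$

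## 7. CONCLUSION

Personalized choice probabilities can be learned efficiently from a nearly linear number of transactions, with no parametric model of substitution. Two rejected items per transaction are enough, and the low-degree evidence says that one is not.

The result has limits. The exponent of $\Lambda$ is large and we have not optimized it. The predictor need not itself be a RUM. Its guarantee is an average over random assortments, so it does not certify an optimized assortment.

## 8. PROOFS OF PRELIMINARY LEMMAS

We use two standard inequalities.

*Grothendieck's inequality.* If $Z\succeq0$ has diagonal at most $\gamma$, then $|\sum E_{ll'}Z_{ll'}|\le2\gamma\|E\|_{\infty\to1}$. Here $\|E\|_{\infty\to1}$ is the maximum of $\sigma^\top E\sigma'$ over sign vectors.

*Matrix Bernstein inequality* [Tropp 2015, Cor. 7.3.2]. Let $X$ be a random matrix with $N$ rows and $\|X\|_{\rm op}\le u$. Suppose $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have operator norm at most $v$. Then the average $\bar X$ of $B$ independent copies satisfies
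$$\mathbb E\|\bar X-\mathbb EX\|_{\rm op}\le C\Big(\sqrt{\frac{v\log2N}B}+\frac{u\log2N}B\Big).\tag{5}$$
The intrinsic dimension in that corollary is at most $2N$, because the two variance matrices have equal trace.

Let $p_l=\mathbb P(j_t=l)\le K/n$. Call $l$ *bad* if $p_l+1/n>2w_l$. This requires both $p_l>1/n$ and $\hat p_l<p_l/2$, so Chernoff's bound gives
$$\mathbb P(l\text{ is bad})\le e^{-B/(8n)}.\tag{6}$$

PROOF (LEMMA 4.1). We have $g_{ij}\le\Gamma_{ij}$ because $a_\theta\le1/\tau$. Also $\overline\sum\Gamma_{ij}\le\mathbb E\tau^{-k}=K/(K-k)\le L$.

The tuple $X=X(S_t)$ is uniform on $[n]^K$: its pattern of repeats is that of a uniform tuple, and its law is invariant under relabeling. Define the *ideal record* as in Step 0, but using the customer's choice from the entries of $X$ in place of $j_t$.

Given $\pi$, generate $X$ by drawing $K$ uniform points of $[0,1]$ and reading off their intervals. The largest point has the law of $\tau$. It marks a uniformly chosen occurrence of the best item of $X$. Given $\tau$, the other points are independent and uniform on $[0,\tau]$. So the ideal record has density $f_{ij}=\int a_\theta^{\otimes(K-1)}d\mu_{ij}$ before it is cut to $k$ entries, and $g_{ij}$ afterwards.

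If the best item of $S_t$ occurs in $X$, the true and ideal records agree. Otherwise the true record is void. The expected number of elements of $S_t$ missing from $X$ is at most $\binom K2/n$, so the second case has probability at most $K/n\le\delta^2$. Hence $g'_{ij}\le g_{ij}$ and $\overline\sum\|g_{ij}-g'_{ij}\|_1\le\delta^2$. Since $\|g_{ij}-g'_{ij}\|^2\le\Gamma_{ij}\|g_{ij}-g'_{ij}\|_1$, Cauchy–Schwarz gives the stated $L^2$ bound.

Let $P^\circ$ attain $\alpha_r$, and let $g^\circ$ be the density of the records under $P^\circ$. Each row of $g^\circ$ is the same linear function of the corresponding row of $P^\circ$, so the rows span at most $r$ dimensions. By data processing, $\overline\sum\|g'_{ij}-g^\circ_{ij}\|_1\le2\alpha_r$. A record $(j,x)$ requires $X_q=j$ and $X^{-q}=x$ for some $q$, so both densities lie in $[0,K/n]$. This gives the bound on the squared distance.

For the last claim, let $X_{-q}$ be $X$ with entry $q$ deleted, and let $c$ count the occurrences of $j$ in $X$. An uncut ideal record arises from $K$ pairs of a tuple and a deleted position, each of probability $n^{-K}P_i(j\mid X)/c$. Therefore
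$$P_i(j\mid X)=\frac nK\sum_{q:X_q=j}f_{ij}(X_{-q}).$$
The mean $\ell_1$ distance between these probabilities and the item scores is thus at most $\overline\sum\|\hat g_{ij}\otimes1-f_{ij}\|_1$. Since $\|a_\theta-1\|_1\le2(1-\tau)$, (1) gives
$$\overline{\textstyle\sum}\|g_{ij}\otimes1-f_{ij}\|_1\le2(K-1-k)\,\mathbb E(1-\tau)\le4/L.$$
Adding the score of $0$ at most doubles the $\ell_1$ error, and so does rounding to a probability vector. Total variation is half the $\ell_1$ distance. Finally, replacing $P_i(\cdot\mid X)$ by $P_i(\cdot\mid S)$ costs at most $\delta^2$ on average. $\square$

PROOF (LEMMA 4.2). Fix $j$, and put $N_i=Q_jG^h_{ij}Q_j\succeq0$. Write $(Q_j\otimes R_j)a_\theta^{\otimes k}=y_\theta\otimes z_\theta$, where $y_\theta=Q_ja_\theta^{\otimes hs}$ and $\|z_\theta\|^2\le\tau^{-k}$. By Cauchy–Schwarz,
$$\|(Q_j\otimes R_j)g_{ij}\|^2=\iint\langle y_\theta,y_{\theta'}\rangle\langle z_\theta,z_{\theta'}\rangle\,d\mu_{ij}\,d\mu_{ij}\le\|N_i\|_F\,\Gamma_{ij}.\tag{7}$$

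Since $2h\le b$ and $a_\theta$ has mean one, the kernel of $G^h_{ij}$ is the marginal of $g_{ij}$ on its first $2h$ blocks. So $N_i$ is the image of $g_{ij}$ under a linear contraction that does not depend on $i$. The images of the $g^\circ_{ij}$ span a space of operators of dimension at most $r$. Let $\Pi$ be the projection onto that space. Then $\|N_i-\Pi N_i\|_F\le\|g_{ij}-g^\circ_{ij}\|$.

Write $N_i=c_iE_i$, with $c_i\ge0$, $E_i\succeq0$ and $\|E_i\|_F=1$. Positive semidefiniteness gives $0\le\langle E_i,E_{i'}\rangle\le1$. With $\mathbb E_i$ denoting the average over types,
$$\|\mathbb E_iN_i\|_F^2\ge\mathbb E_{i,i'}\,c_ic_{i'}\langle E_i,E_{i'}\rangle^2=\|\mathbb E_i\,c_iE_i\otimes E_i\|_F^2\ge\frac1r\big(\mathbb E_i\,c_i\|\Pi E_i\|_F^2\big)^2.$$
The last step is Cauchy–Schwarz against $\Pi$, whose squared Hilbert–Schmidt norm is at most $r$. Also $1\le\|\Pi E_i\|_F^2+\|E_i-\Pi E_i\|_F$. Multiplying by $c_i$ and averaging,
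$$\mathbb E_i\|N_i\|_F\le\sqrt r\,\|Q_jG_j^hQ_j\|_F+\mathbb E_i\|g_{ij}-g^\circ_{ij}\|.$$
By Lemma 4.1, $\overline\sum\|g_{ij}-g^\circ_{ij}\|\le\delta\sqrt L+\sqrt{2K\alpha_r}$. Sum over $j$, and apply Cauchy–Schwarz to the square root of (7). $\square$

PROOF (LEMMA 4.3). *An observable kernel.* Let $v_{\pi,\rho}$ be the indicator of the items that have position at most $\rho$ and beat $0$. It is zero for $\rho\le0$. Let $\kappa$ be the least element of an independent uniform $(K-2)$-subset of $[n-2]$. With $\pi$ drawn from the pooled population, define
$$M_{ll'}=\mathbb E\,v_{\pi,\kappa}(l)\,v_{\pi,\kappa}(l'),\qquad\omega_l=M_{ll}.$$
Clearly $M\succeq0$.

Given distinct $l,l'\in S_t$, the best of the other offered items has position $\kappa$ among the other $n-2$ items. One of $l,l'$ is chosen exactly when $\max\{v_{\pi,\kappa}(l),v_{\pi,\kappa}(l')\}=1$. Hence
$$\mathbb EY=\omega\mathbf 1^\top+\mathbf 1\omega^\top-M-\operatorname{diag}(\omega).\tag{8}$$

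Suppose $l$ has position $\rho$ and beats $0$, and put $y=(n-\rho)/(n-1)$. When offered, $l$ is chosen with probability $y\,\mathbb P(\kappa\ge\rho)$. Also $\mathbb P(\kappa\ge\rho)\le y^{K-2}$. Separating the cases $y\ge1/2$ and $y<1/2$,
$$\omega_l\le\frac{2np_l}K+2^{2-K}\le\frac{2n}K\Big(p_l+\frac1n\Big),\qquad\sum_l\omega_l\le\frac{4n}K.\tag{9}$$

*Estimating the kernel.* Consider a group $I$ with $N>K/\delta$ items, and put $\gamma=8\lambda/K$. Since $\sum w_l\le2$, we have $N\gamma\le16n/K$. Let $M^\circ$ be $M_I$ with the rows and columns of bad items set to zero. By (9) its diagonal is at most $\gamma$, so $HM^\circ H$ is feasible in Step 1.

Put
$$\Xi=\hat M_I-HM^\circ H,\qquad E=H(Y-\mathbb EY)_IH,\qquad\eta=|M_I-M^\circ|+|\operatorname{diag}(\omega)_I|.$$
The optimality condition for the projection, (8) and Grothendieck's inequality give $|\Xi|^2\le\eta|\Xi|+4\gamma\|E\|_{\infty\to1}$. Thus
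$$|\Xi|^2\le\eta^2+8\gamma\|E\|_{\infty\to1}.$$

Since $M_{ll'}^2\le\omega_l\omega_{l'}$, we have $\eta^2\le CN\gamma^2+C(n/K)\sum_{l\text{ bad}}\omega_l$. Here $N\gamma^2\le(16n/K)^2\delta/K$. By (2), (6) and (9), the second term has expectation at most $C\delta n^2/K^3$.

For the noise, condition on the first batch and fix sign vectors $\sigma,\sigma'$. Extend $f=H\sigma$ and $f'=H\sigma'$ by zero outside $I$, and write $f(S)=\sum_{l\in S}f(l)$. Then $f^\top Yf'$ is $\frac{n(n-1)}{K(K-1)}$ times the average of
$$Z_t=f(j_t)\,f'(S_t\setminus\{j_t\})+f'(j_t)\,f(S_t\setminus\{j_t\}).$$
We have $|Z_t|\le8K$, and also $|Z_t|\le2|f(S_t)|+2|f'(S_t)|+8\cdot\mathbb 1\{j_t\in I\}$. The vectors $f,f'$ sum to zero and have squared length at most $N$. It follows that $\mathbb EZ_t^2\le CKN/n$. Bernstein's inequality, a union bound over the $4^N$ pairs, and $B\ge nK$ give
$$\gamma\,\mathbb E\|E\|_{\infty\to1}\le C\gamma\,\frac{n^2}{K^2}\,N\sqrt{\frac K{nB}}\le C\,\frac{n^2}{K^3}\sqrt{\frac{nK}B}\le\frac{C\delta n^2}{K^3}.$$

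The matrix $\hat M_I\succeq0$ has trace at most $16n/K$. Its eigenvalues beyond the top $\lceil K/\delta\rceil$ therefore have sum of squares at most $C\delta n^2/K^3$. The projection $Q$ is block diagonal, with $Q_IH=Q_I$. So
$$|Q_IM_IQ_I|\le|Q_I\hat M_IQ_I|+|\Xi|+\eta.$$
For small groups $Q_I=0$. Hence for each $\lambda$ we have $\mathbb E|Q_IM_IQ_I|\le C\sqrt\delta\,nK^{-3/2}$.

An off-diagonal block of a positive semidefinite matrix has norm at most the geometric mean of the norms of the two diagonal blocks. Consequently $|QMQ|\le\sum_I|Q_IM_IQ_I|$. Since $\|QMQ\|_F=|QMQ|/n$,
$$\mathbb E\|QMQ\|_F\le C\sqrt\delta\,K^{-3/2}\log K.\tag{10}$$

*From the kernel to each chosen item.* Put $\beta=\delta^{1/10}\ge2K/n$. With $u=\tau^K$ and $K\ge3$,
$$K\|Qa_\theta\|^2\le K(u^{-1/K}-1)\le3u^{-1/3}.$$
So the event $\tau^K<\beta$ contributes at most $C\beta^{2/3}$ to the sum in the lemma.

Now suppose $\tau^K\ge\beta$. Then $\tau\ge\beta^{1/3}\ge2K/n$, which implies $(n\tau-K)/(n-K)\ge\tau^2$. For every position $\rho\ge1$ with $\rho-1\le n(1-\tau)$,
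$$\mathbb P(\kappa=\rho)=\frac{K-2}{n-2}\prod_{q=0}^{K-4}\Big(1-\frac{\rho-1}{n-3-q}\Big)\ge\frac K{3n}\,\tau^{2K}\ge\frac{K\beta^2}{3n}.\tag{11}$$
This covers every $\rho\le\rho_\pi(j)$ when $\tau\in J_\pi(j)$.

Let $\Delta=\lceil\beta n/K\rceil\le2\beta n/K$, and let $e_\theta=1-\tau a_\theta$. Then $Qa_\theta=-Qe_\theta/\tau$. On the support of $\mu_j$, the function $e_\theta$ is $1$ above $j$, is $0$ below $j$, and lies in $[0,1]$ at $j$. Thus $\|e_\theta-v_{\pi,\rho}\|^2\le\Delta/n$ for the $\Delta$ integers $\rho\in(\rho_\pi(j)-\Delta,\rho_\pi(j)]$. Averaging over them,
$$(Qa_\theta)^{\otimes2}\preceq\frac{2\beta^{-2/3}}\Delta\sum_\rho\Big[(Qv_{\pi,\rho})^{\otimes2}+\big(Q(e_\theta-v_{\pi,\rho})\big)^{\otimes2}\Big].$$
The norm $\|\cdot\|_F$ is monotone on positive semidefinite operators, so we may bound the two terms separately. The second contributes at most $2K\beta^{-2/3}\Delta/n\le4\beta^{1/3}$ to the sum in the lemma.

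For the first, note that $\mathbb P(\tau\in J_\pi(j)\mid\pi)\le K/n$. By (11), its integral against $\mu_j$ over $\tau^K\ge\beta$ is dominated by $6\beta^{-8/3}\Delta^{-1}M^{(j)}$, where
$$M^{(j)}=\mathbb E\big[\mathbb 1\{\kappa\le\rho_\pi(j)<\kappa+\Delta\}\,(Qv_{\pi,\kappa})^{\otimes2}\big].$$
For each $(\pi,\kappa)$, at most $\Delta$ items satisfy the indicator. With $(\pi',\kappa')$ an independent copy,
$$\sum_j\|M^{(j)}\|_F^2\le\Delta\,\mathbb E\langle Qv_{\pi,\kappa},Qv_{\pi',\kappa'}\rangle^2=\Delta\|QMQ\|_F^2.$$
Hence $\sum_j\|M^{(j)}\|_F\le\sqrt{n\Delta}\,\|QMQ\|_F$. Since $n/\Delta\le K/\beta$, the sum in the lemma is at most
$$C\beta^{1/3}+6\beta^{-4}K^{3/2}\|QMQ\|_F.$$
Now apply (10). $\square$

PROOF (LEMMA 4.4). Condition on the earlier batches. Let $G_j$ be the matrix of $G_j^h$ compressed to $U_{j,h}$. Its entries are $\langle g_j,y_c\otimes y_{c'}\otimes1\rangle$, and its trace is at most $\Gamma_j$. Put $\eta_j=\|\hat G_j-G_j\|_{\rm op}$.

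The functions $y_c\otimes y_{c'}\otimes1$ are orthonormal, and clipping affects a set of measure at most $2\delta^2$. By Bessel's inequality,
$$|\mathbb E\hat G_j-G_j|\le\|g_j-g'_j\|+\sqrt2\,\delta\,\Gamma_j.$$
By Lemma 4.1, these biases sum to at most $3\delta L$.

Every $U_{j,h}$ has dimension at most $N=CK/\delta^2$, and $\log2N\le C/\delta$. Because $g'_j\le\Gamma_j$, inequality (5) applies with $u=N/\delta^2$ and $v=\Gamma_jN/\delta^2$. Put $z=nN\log(2N)/(\delta^2B)\le C\delta^5$. The expected fluctuations sum to at most $C(\sqrt{Lz}+z)$. Thus $\mathbb E\sum_j\eta_j\le C\delta L$.

By Weyl's inequality, the eigenvalues of $\hat G_j$ beyond the top $\lceil1/\delta\rceil$ are at most $\delta\Gamma_j+\eta_j$. So $Q_jG_j^hQ_j\succeq0$ has operator norm at most $\delta\Gamma_j+2\eta_j$ and trace at most $\Gamma_j$. It follows that
$$\|Q_jG_j^hQ_j\|_F^2\le\Gamma_j(\delta\Gamma_j+2\eta_j).$$
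Cauchy–Schwarz completes the proof. $\square$

PROOF (LEMMA 4.5). Condition on the earlier batches, and let $A=\mathbb E\tilde A$. Then $A_{ij}=\langle g'_{ij},\bar\phi_j\rangle/\sqrt{mw_j}$. By Bessel's inequality,
$$\big|\sqrt{mw_j}\,A_{ij}-\langle g_{ij},\phi_j\rangle\big|\le\|g_{ij}-g'_{ij}\|+\delta\,\Gamma_{ij}.$$
Using Lemma 4.1, $\sum_jw_j\le2$ and Cauchy–Schwarz,
$$\overline{\textstyle\sum}\|\hat g_{ij}-\Pi_jg_{ij}\|\le2\delta L+\sqrt2\,|\hat A-A|.$$

Define $A^\circ$ like $A$, with $g^\circ$ in place of $g'$. It has rank at most $r$. Since $w_j\ge1/n$, Bessel's inequality and Lemma 4.1 give $|A-A^\circ|^2\le2K\alpha_r$.

The matrix $\hat A$ is at least as close to $\tilde A$ as $A^\circ$ is. Hence $|\hat A-A^\circ|^2\le2\langle\hat A-A^\circ,\tilde A-A^\circ\rangle$. As $\hat A-A^\circ$ has rank at most $2r$,
$$|\hat A-A|\le3\sqrt{2K\alpha_r}+2\sqrt{2r}\,\|\tilde A-A\|_{\rm op}.$$

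It remains to bound the noise. We have $|\bar\phi_j|^2\le8\delta^{-5}$, and each observation contributes to one row and one block of columns. So (5) applies with $N=m$ and
$$u=\sqrt{8\delta^{-5}mn},\qquad v=8\delta^{-5}\big(n+m\max_jp_j/w_j\big).$$
The maximum is at most $2$ if no item is bad, and it is always at most $K$. By (2) and (6), some item is bad with probability at most $n(2m)^{-2}$. Therefore
$$\mathbb E[v]\log2m\le C\delta^{-5}\big((m+n)\log2m+nK\big)\le C\delta^5B.$$
Also $u\log2m\le C\delta B$. Thus $\mathbb E\|\tilde A-A\|_{\rm op}\le C\delta$. $\square$
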